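\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{The Winner's Bias under Independent Noise\\ with Prescribed Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How large can the expected maximum of $M$ independent scores be? For total variance $V$,
Viakhirev, Borodin and Mkrtchian proved that it exceeds the largest mean by at most
$\sqrt{(M-1)V/(2M)}$, which is sharp when the means are equal. We find the sharp bound for every
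vector of means, in closed form, and list all laws that attain it. This proves their conjecture
that an extremal configuration must have a deterministic arm. When the individual variances
$\sigma_i^2$ are prescribed as well, we bound the expected maximum by an explicit convex program.
It is the best bound that is concave in the variances, and it exceeds the true supremum by at most
$\max_i\sigma_i/\sqrt2$, whatever the number of scores. For zero means and unit variances we
determine the supremum to second order. Its square is $M/2-\kappa+o(1)$ for an explicit
$\kappa\approx0.627$, where the earlier bound has $1/2$ and the i.i.d.\ problem has $3/4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{The Problem.}
Let $M\ge2$ alternatives (arms) receive independent scores $X_i$ with means $\mu_i$ and variances
$\sigma_i^2$. Put $\mu^*=\max_i\mu_i$ and $V=\sum_i\sigma_i^2$. The top score overestimates $\mu^*$
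on average, and the largest bias compatible with these moments is $B(\mu,\sigma)-\mu^*$, where
\[
B(\mu,\sigma)=\sup\Bigl\{\E\bigl[\max_iX_i\bigr]:\ X_i\text{ independent},\ \E X_i=\mu_i,\
\Var X_i=\sigma_i^2\Bigr\}.
\]

\paragraph{What Is Known.}
Without independence the bias is at most $\sqrt{(M-1)V/M}$ \citep{aven1985}, and the exact
supremum is known for every $(\mu,\sigma)$ \citep{bnt2006}. For i.i.d.\ scores of unit variance
the largest bias is $(M-1)/\sqrt{2M-1}$ \citep{gumbel1954,hartleydavid1954}. For independent
scores with different laws, the best result we know of is Theorem~3 of \citet{vbm2026}:
\begin{equation}\label{eq:old}
B(\mu,\sigma)\le\mu^*+\sqrt{\frac{M-1}{2M}\,V}.
\end{equation}
They attain it with equal means, using one deterministic arm and a cascade of two-point arms. They
conjecture that a deterministic arm is necessary for equality, and prove this for $M=2$.

\paragraph{The Gap.}
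The right side of \eqref{eq:old} depends on the $2M$ moments only through $\mu^*$ and $V$. It gives
an arm far behind the leader the same weight as a close rival. It also makes no use of how the
variance is divided, although the known extremal law has variances in the proportions
$0:1:\dots:M-1$. We show that \eqref{eq:old} is attained only for equal means and that variance
profile, and we find what replaces it elsewhere.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Arbitrary means} (Theorem~\ref{thm:means}). We give the exact supremum for every
$\mu$ and $V$, together with all extremal laws. The bound is strictly below \eqref{eq:old} unless
the means are equal. The conjecture follows (Corollary~\ref{cor:conj}).
\item \textbf{Arbitrary means and variances} (Theorem~\ref{thm:profile}). A convex program
determines $B(\mu,\sigma)$ up to an additive error that does not grow with $M$. Its value is the
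least concave majorant of $B$ in the variances. For a family of widely spread variances it equals
$B$ and is given by a one-line recursion (Corollary~\ref{cor:spread}).
\item \textbf{Equal variances} (Theorem~\ref{thm:equal}). We solve the Gumbel--Hartley--David
problem to second order without the assumption of identical laws. The answer also shows that the
error term of Theorem~\ref{thm:profile} has the right order.
\end{enumerate}

\paragraph{Method Summary.}
We record each win by the quantile of the winning score. This splits Lebesgue measure on $[0,1]$
among the arms, and a short identity expresses the variance of an arm's conditional winning
probability through its share. Summing the identity over all arms gives Theorem~\ref{thm:means},
and summing over subsets gives Theorem~\ref{thm:profile}. Theorem~\ref{thm:equal} comes from
minimizing the remainder, which in the limit is a transport problem with an explicit solution.

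\section{Setup and the Level Identity}\label{sec:setup}

A \emph{ranking} is a family of independent real variables $Y_1,\dots,Y_M$ with continuous
distribution functions $F_i$. Its winner $I$ is the index of the largest $Y_i$. Write
\[
p_i(y)=\prod_{j\ne i}F_j(y),\qquad P_i=p_i(Y_i)=\PP(I=i\mid Y_i),\qquad
\pi_i=\E P_i,\qquad t_i=\sqrt{\Var P_i}.
\]

\begin{lemma}[ranking form]\label{lem:rank}
$B(\mu,\sigma)$ is the supremum of $\mu\cdot\pi+\sigma\cdot t$ over all rankings.
\end{lemma}

Let $S=\prod_jF_j$. The \emph{level} $S(Y_I)$ of the winner is uniform on $[0,1]$. Define the
\emph{share} of arm $i$ and its first moment by
\[
\nu_i(\,\cdot\,)=\PP\bigl(I=i,\ S(Y_i)\in\,\cdot\,\bigr),\qquad \omega_i=\int s\,d\nu_i(s).
\]
The measure $\nu_i$ has mass $\pi_i$, and $\sum_i\nu_i$ is Lebesgue measure on $[0,1]$.

\begin{lemma}[level identity]\label{lem:level}
Let $P_i^+\ge P_i^-$ be the larger and the smaller of two independent copies of $P_i$. Then
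\[
t_i^2=\omega_i-\tfrac12\pi_i^2-\Delta_i,\qquad
\Delta_i=\tfrac12\E\bigl[P_i^-(P_i^+-P_i^-)\bigr]\in\bigl[0,\tfrac12\pi_i^2\bigr].
\]
\end{lemma}

Since $\sum_i\omega_i=1/2$, we obtain, with $\|\cdot\|$ the Euclidean norm,
\begin{equation}\label{eq:sum}
\|t\|^2=\tfrac12\bigl(1-\|\pi\|^2\bigr)-\sum_i\Delta_i .
\end{equation}
Together with $\|\pi\|^2\ge1/M$ this already implies \eqref{eq:old}. For lower bounds we use the
following converse.

\begin{lemma}[realization]\label{lem:real}
Any nonnegative measures $\nu_1,\dots,\nu_M$ whose sum is Lebesgue measure on $[0,1]$ are the
shares of a ranking. If $\nu_i$ is Lebesgue measure on an interval $[h_i-\pi_i,h_i]$, then in this
ranking $P_i\in\{0,h_i\}$ a.s., $\Delta_i=0$ and $t_i^2=\pi_i(h_i-\pi_i)$.
\end{lemma}

We call the ranking a \emph{cascade} if every share is such an interval. The three lemmas are
proved in Appendix~\ref{app:lemmas}.

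\section{Main Results}\label{sec:main}

Given $\mu\in\mathbb R^M$ and $V>0$, define $\theta$, $a$ and $\lambda$ by
\begin{equation}\label{eq:theta}
a_i=(\mu_i-\theta)_+,\qquad 4\sum_{i<j}a_ia_j=V,\qquad \lambda=\sum_ia_i .
\end{equation}
The sum $\sum_{i<j}a_ia_j$ falls continuously and strictly from $\infty$ to $0$ as $\theta$ rises
to the second largest mean, and is zero afterwards. So $\theta$ exists and is unique. Call arm $i$
\emph{active} if $a_i>0$.

\begin{theorem}[arbitrary means]\label{thm:means}
For independent $X_1,\dots,X_M$ with means $\mu_i$ and total variance $V>0$,
\begin{equation}\label{eq:means}
\E\bigl[\max_iX_i\bigr]\le\theta+\sum_i(\mu_i-\theta)_+
=\max_\pi\Bigl\{\mu\cdot\pi+\sqrt{\tfrac V2\bigl(1-\|\pi\|^2\bigr)}\Bigr\},
\end{equation}
where $\pi$ ranges over probability vectors. The bound is attained for every $\mu$ and $V$.
Equality holds if and only if the inactive arms are deterministic and the active arms can be
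numbered $1,\dots,k$ so that, with $r_i=\sum_{j<i}a_j$,
\begin{equation}\label{eq:law}
X_i=\begin{cases}\mu_i+2r_i&\text{with probability }a_i/(a_i+r_i),\\
\mu_i-2a_i&\text{with probability }r_i/(a_i+r_i).\end{cases}
\end{equation}
\end{theorem}

Every numbering of the active arms gives an extremal law. The variational form shows that
\eqref{eq:means} is strictly smaller than \eqref{eq:old} unless all means agree, because equality
requires both $\pi$ uniform and $\mu\cdot\pi=\mu^*$. Since $r_1=0$, the first active arm is always
deterministic. Taking $\mu=0$ gives the conjecture of \citet[Sec.~7]{vbm2026} in a stronger form.

\begin{corollary}[uniqueness of the cascade]\label{cor:conj}
Up to scaling and permutation of the arms, exactly one independent mean-zero law with $V>0$
attains \eqref{eq:old}. In it, arm $i$ equals $i-1$ with probability $1/i$ and $-1$ otherwise. In
particular, exactly one arm is deterministic.
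\end{corollary}

We now prescribe each variance. Write $\pi(A)=\sum_{i\in A}\pi_i$. Let $\K$ be the compact convex
set of pairs $(\pi,t)$, with $\pi$ a probability vector and $t\ge0$, such that
\begin{equation}\label{eq:K}
\sum_{i\in A}\bigl(t_i^2+\tfrac12\pi_i^2\bigr)\le\pi(A)-\tfrac12\pi(A)^2
\qquad\text{for all }A\subseteq\{1,\dots,M\}.
\end{equation}
Put
\[
U(\mu,\sigma)=\max_{(\pi,t)\in\K}\ \{\mu\cdot\pi+\sigma\cdot t\}.
\]

\begin{theorem}[arbitrary means and variances]\label{thm:profile}
Let $\mu\in\mathbb R^M$ and $\sigma\in[0,\infty)^M$.
\begin{enumerate}
\item[(a)] If $(\pi,t)$ attains $U(\mu,\sigma)$, then
\[
0\le U(\mu,\sigma)-B(\mu,\sigma)\le
\min\Bigl\{\frac1{\sqrt2}\sum_i\pi_i\sigma_i,\ \sqrt2\,\max_i\sigma_i\sqrt{\pi_i}\Bigr\}.
\]
\item[(b)] As a function of $(\sigma_1^2,\dots,\sigma_M^2)$, $U$ is the least concave majorant
of $B$.
\item[(c)] For any weights $c_i>0$, the functions $U(\mu,\cdot)$ and $B(\mu,\cdot)$ have the same
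supremum on $\{\sum_ic_i\sigma_i^2\le1\}$.
\end{enumerate}
\end{theorem}

The constraint for $A=\{1,\dots,M\}$ shows that $U$ never exceeds the bound \eqref{eq:means}.
Although \eqref{eq:K} lists $2^M$ constraints, a given point can be tested by sorting and checking
$M$ of them (Appendix~\ref{app:profile}).

\begin{corollary}[spread variances]\label{cor:spread}
Let $\mu=0$, $\sigma_1=0$ and $\sigma_2,\dots,\sigma_M>0$. Define
\[
b_1=0,\qquad b_j=\tfrac12\Bigl(b_{j-1}+\sqrt{b_{j-1}^2+\sigma_j^2}\Bigr).
\]
If the increments $b_j-b_{j-1}$ are nondecreasing, then $B(0,\sigma)=U(0,\sigma)=b_M$. This
condition holds whenever $\sigma_{j+1}^2\ge2\sigma_j^2$ for all $j$.
\end{corollary}

The profile of Corollary~\ref{cor:conj} is the boundary case of constant increments. At the
opposite extreme are equal variances, where $U(0,\mathbf 1)=\sqrt{(M-1)/2}$ coincides with
\eqref{eq:old}. By Theorem~\ref{thm:profile}(b), no concave bound can do better there. The true
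supremum is nevertheless smaller.

\begin{theorem}[equal variances]\label{thm:equal}
Let $B_M$ be the supremum of $\E[\max_iX_i]$ over $M$ independent variables of mean $0$ and
variance $1$. As $M\to\infty$,
\[
B_M^2=\frac M2-\kappa+o(1),
\]
where
\[
\kappa=\frac14\log(2+\sqrt2)+\frac14\int_{2+\sqrt2}^\infty
\biggl(\frac{\sqrt{(u-1)(u-3)}+u\sqrt{4u-2}}{1+u^2}\biggr)^{2}\frac{du}u .
\]
This constant satisfies $0.56<\kappa<0.66$.
\end{theorem}

Numerical integration gives $\kappa\approx0.627$. Table~\ref{tab:second} places the result between
the two known ones. It also follows that $U(0,\mathbf 1)-B_M\sim(\kappa-\frac12)/\sqrt{2M}$, while
Theorem~\ref{thm:profile}(a) bounds this difference by $\sqrt{2/M}$. So the second error term in
Theorem~\ref{thm:profile}(a) is of optimal order.

\begin{table}[h]
\centering
\caption{The supremum of $\E[\max_iX_i]^2/V$ for mean-zero scores.}\label{tab:second}
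\smallskip
\begin{tabular}{lll}
\toprule
class & supremum & source\\
\midrule
independent & $1/2-1/(2M)$ & \citet{vbm2026}\\
independent, equal variances & $1/2-\kappa/M+o(1/M)$ & Theorem~\ref{thm:equal}\\
i.i.d. & $1/2-3/(4M)+O(1/M^2)$ & Gumbel; Hartley and David\\
\bottomrule
\end{tabular}
\end{table}

\emph{Proof structure} (Appendices~\ref{app:means} to~\ref{app:equal}): (i) the deficit in
Theorem~\ref{thm:means} is a sum of four nonnegative terms, whose vanishing forces a cascade;
(ii) for fixed $\pi$ the constraints \eqref{eq:K} describe a polymatroid generated by cascades, and
averaging their shares costs only the terms $\Delta_i$; (iii) with equal variances almost all the
$\omega_i$ must be nearly equal, and the cheapest way to arrange this gives each arm one or two
levels, paired by a differential equation.

\section{Consequences for the Winner's Bias}\label{sec:cons}

\paragraph{A Clear Leader.}
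Suppose one arm leads each of the others by $g\ge0$. Solving \eqref{eq:theta} shows that the
largest possible bias at total variance $V$ is exactly
\[
\frac{M-1}M\Bigl(\sqrt{g^2+\tfrac{M}{2(M-1)}V}-g\Bigr).
\]
For $g>0$ this is at most $V/(4g)$, so its ratio to the bias allowed by \eqref{eq:old} tends to
zero as $g/\sqrt V\to\infty$.

\paragraph{Independence Halves the Variance.}
Under arbitrary dependence the supremum of $\E[\max_iX_i]$ at given $(\mu,\sigma)$ equals
$\max_\pi\sum_i\bigl(\mu_i\pi_i+\sigma_i\sqrt{\pi_i(1-\pi_i)}\bigr)$ \citep{bnt2006,nst2009}. This
is our program with only the singleton constraints in \eqref{eq:K}. Its maximum over
$\|\sigma\|^2=V$ is $\max_\pi\{\mu\cdot\pi+\sqrt{V(1-\|\pi\|^2)}\}$. Comparing with
\eqref{eq:means}, for every vector of means the worst independent noise of total variance $V$
causes exactly the same bias as the worst dependent noise of total variance $V/2$.

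\paragraph{Positive Dependence.}
Our upper bounds remain valid whenever $\PP(\max_iX_i\le x)\ge\prod_i\PP(X_i\le x)$ for all $x$,
since the maximum is then stochastically smaller than for independent scores with the same
marginals. This includes associated scores \citep{epw1967}.

\section{Related Work}\label{sec:related}

\paragraph{Moment Bounds for the Maximum.}
The closest work is \citet{vbm2026}. The equal-means value in Theorem~\ref{thm:means} and the law
in Corollary~\ref{cor:conj} are theirs, and \eqref{eq:law} generalizes their construction. Their
proof passes to two-point laws by a Lagrangian argument, which changes the individual variances.
Ours keeps the given laws. The Cauchy--Schwarz step of Lemma~\ref{lem:rank} goes back, for i.i.d.\
samples, to \citet{gumbel1954} and \citet{hartleydavid1954}. Optimizing over winning probabilities
is the method of \citet{nst2009} for arbitrary dependence. For $M=2$ the inequality
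$t_1^2+t_2^2\le\pi_1\pi_2$ contained in \eqref{eq:sum} is familiar from variance bounds for the
Mann--Whitney statistic \citep{birnbaumklose1957}.

\paragraph{Reduced-Form Auctions.}
The $P_i$ are interim winning probabilities, whose feasible set is described by the theorem of
\citet{border1991} and its asymmetric extensions. \citet{aks2026} parametrize the extreme points of
that set by a curve along which quantile times winning probability is the same for all bidders.
This product is our level $F_ip_i$, so the coordinate is not new. They use it to optimize revenue
under a regularity condition.

\paragraph{Tools.}
The formula behind Lemma~\ref{lem:real} is the classical construction of independent competing
risks \citep{tsiatis1975}. We use the greedy description of polymatroids due to
\citet{edmonds1970}. Up to a change of variables, the base polytope that arises is that of
single-machine scheduling \citep{queyranne1993}.

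\section{Limitations}\label{sec:lim}

We do not determine $B(\mu,\sigma)$ exactly for every variance profile. The error in
Theorem~\ref{thm:profile} is negligible when the bias is large compared with $\max_i\sigma_i$, but
it need not be for a few arms. Theorem~\ref{thm:equal} is asymptotic, and we give no formula for
$B_M$ at fixed $M$. The gain from unequal means requires information about the gaps. Unlike the
proofs of \citet{vbm2026}, ours have not been formalized.

\appendix
\bigskip
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Rankings and Shares}\label{app:lemmas}

\subsection{Lemma~\ref{lem:rank} (Ranking Form)}

\begin{proof}
Given independent $X_i$, let $G$ be the average of their distribution functions. With independent
uniform variables $W_i$ on $[0,1]$, put
\[
Y_i=G(X_i-)+W_i\bigl(G(X_i)-G(X_i-)\bigr).
\]
If $J$ is an independent uniform index, then $Y_J$ is the randomized probability integral transform
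of $X_J$. So $Y_J$ is uniform and $X_J=G^{-1}(Y_J)$ a.s. Hence each $Y_i$ is atomless and
$X_i=G^{-1}(Y_i)$ a.s. The $Y_i$ form a ranking, and $\max_iX_i=X_I$ because $G^{-1}$ is
nondecreasing. Conditioning on $Y_i$ gives
\begin{equation}\label{eq:cov}
\E\bigl[\max_iX_i\bigr]=\sum_i\E[X_iP_i]=\mu\cdot\pi+\sum_i\Cov(X_i,P_i)
\le\mu\cdot\pi+\sigma\cdot t .
\end{equation}
Conversely, given a ranking, let $X_i=\mu_i+\sigma_i(P_i-\pi_i)/t_i$ if $t_i>0$. If $t_i=0$, let
$X_i=\mu_i\pm\sigma_i$ with a fair sign independent of everything else. These variables are
independent and have the prescribed moments, and
$\E[\max_iX_i]\ge\E X_I=\mu\cdot\pi+\sigma\cdot t$.
\end{proof}

\subsection{Lemma~\ref{lem:level} (Level Identity)}

\begin{proof}
The function $p_i$ is nondecreasing, and the larger of two independent copies of $Y_i$ has
distribution function $F_i^2$. Therefore
\[
\E(P_i^+)^2=2\int p_i^2F_i\,dF_i=2\int S\,p_i\,dF_i=2\omega_i .
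\]
Also $\E[P_i^+P_i^-]=\pi_i^2$ and $\E(P_i^+-P_i^-)^2=2t_i^2$. Now take expectations in
\[
(P_i^+-P_i^-)^2=(P_i^+)^2-P_i^+P_i^--P_i^-(P_i^+-P_i^-).
\]
The range of $\Delta_i$ follows from $0\le P_i^-(P_i^+-P_i^-)\le P_i^+P_i^-$.
\end{proof}

\subsection{Lemma~\ref{lem:real} (Realization)}

\begin{proof}
For $0<s\le1$ put $F_i(s)=\exp\bigl(-\int_s^1u^{-1}d\nu_i(u)\bigr)$, and spread the remaining mass
$F_i(0+)$ uniformly over $[-1,0]$. Each $F_i$ is continuous, and $S(s)=s$ on $[0,1]$, so the winning
value lies in $(0,1]$ a.s. On that interval $p_i\,dF_i=(s/F_i)(F_i/s)\,d\nu_i=d\nu_i$. Thus the
shares are the given measures.

If $\nu_i$ is Lebesgue measure on $[h_i-\pi_i,h_i]$, then $F_i(s)=s/h_i$ and $p_i(s)=h_i$ inside
this interval. Hence $\E[P_i\mathbf 1\{P_i\ne h_i\}]=0$, that is, $P_i\in\{0,h_i\}$ a.s. The values
of $\Delta_i$ and $t_i^2$ follow.
\end{proof}

\section{Theorem~\ref{thm:means} (Arbitrary Means)}\label{app:means}

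\subsection{Step 1: The Two Forms of the Bound}

We have $\mu_i=\theta+a_i-(\theta-\mu_i)_+$ and $V=2(\lambda^2-\|a\|^2)$. So for every probability
vector $\pi$,
\begin{equation}\label{eq:alg}
\mu\cdot\pi+\frac V{4\lambda}+\frac\lambda2\bigl(1-\|\pi\|^2\bigr)
=\theta+\lambda-\sum_i\pi_i(\theta-\mu_i)_+-\frac{\|a-\lambda\pi\|^2}{2\lambda}.
\end{equation}
By the AM--GM inequality the left side is at least $\mu\cdot\pi+\sqrt{V(1-\|\pi\|^2)/2}$. At
$\pi=a/\lambda$ the AM--GM step is an equality and both subtracted terms vanish. This proves the
equality in \eqref{eq:means}.

\subsection{Step 2: The Exact Deficit}

Attach a ranking to the $X_i$ as in the proof of Lemma~\ref{lem:rank}, and put
$N_i=X_i-\mu_i-2\lambda(P_i-\pi_i)$. Expanding the squares gives
\[
\sum_i\Cov(X_i,P_i)=\frac V{4\lambda}+\lambda\|t\|^2-\frac1{4\lambda}\sum_i\E N_i^2 .
\]
Combining this with \eqref{eq:cov}, \eqref{eq:sum} and \eqref{eq:alg}, we obtain
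\begin{equation}\label{eq:deficit}
\theta+\lambda-\E\bigl[\max_iX_i\bigr]
=\sum_i\pi_i(\theta-\mu_i)_++\frac{\|a-\lambda\pi\|^2}{2\lambda}
+\lambda\sum_i\Delta_i+\frac1{4\lambda}\sum_i\E N_i^2 .
\end{equation}
Every term on the right is nonnegative, which proves the bound.

\subsection{Step 3: Attainment}

Number the active arms in any order. Take the cascade in which active arm $i$ has the interval
$[r_i/\lambda,(r_i+a_i)/\lambda]$ and inactive arms have share zero, so that $\pi=a/\lambda$. By
Lemma~\ref{lem:real}, the variables $X_i=\mu_i+2\lambda(P_i-\pi_i)$ have the laws \eqref{eq:law} on
the active arms and are constant on the others. Their total variance is $4\sum_ia_ir_i=V$, and
\[
\E\bigl[\max_iX_i\bigr]\ge\E X_I=\mu\cdot\pi+2\lambda\|t\|^2
=\theta+\lambda\|\pi\|^2+\lambda\bigl(1-\|\pi\|^2\bigr)=\theta+\lambda .
\]

\subsection{Step 4: Equality Characterization}

Suppose \eqref{eq:deficit} vanishes. Then $\pi=a/\lambda$, every $\Delta_i$ is zero, and
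$X_i=\mu_i+2\lambda(P_i-\pi_i)$ a.s. An inactive arm has $P_i=0$ a.s., so it is deterministic.

Let $i$ be active. Since $\Delta_i=0$, two independent copies of $P_i$ a.s.\ agree whenever both
are positive. Hence $P_i\in\{0,h_i\}$ a.s.\ for some $h_i>0$, and $\PP(P_i=h_i)=\pi_i/h_i$. As $p_i$
is nondecreasing and $F_i(Y_i)$ is uniform, the event $\{P_i=h_i\}$ agrees a.s.\ with
$\{F_i(Y_i)>1-\pi_i/h_i\}$. On this event $S(Y_i)=h_iF_i(Y_i)$. For bounded measurable $f$ it
follows that
\[
\int f\,d\nu_i=\E\bigl[f(S(Y_i))P_i\bigr]=h_i\int_{1-\pi_i/h_i}^1f(h_iu)\,du
=\int_{h_i-\pi_i}^{h_i}f(s)\,ds .
\]
So each active share is Lebesgue measure on an interval. The shares sum to Lebesgue measure, so
these intervals tile $[0,1]$. Numbering them from left to right gives $h_i=(r_i+a_i)/\lambda$, and
the law of $X_i$ is \eqref{eq:law}. \qed

For $\mu=0$ all the $a_i$ are equal and positive. Scaling them to $1/2$ gives
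Corollary~\ref{cor:conj}.

\section{Theorem~\ref{thm:profile} and Corollary~\ref{cor:spread} (Prescribed Variances)}
\label{app:profile}

\subsection{Step 1: The Upper Bound}

For any ranking, $\sum_{i\in A}\nu_i$ has mass $\pi(A)$ and is dominated by Lebesgue measure. By
Lemma~\ref{lem:level},
\[
\sum_{i\in A}\bigl(t_i^2+\tfrac12\pi_i^2\bigr)\le\sum_{i\in A}\omega_i
\le\int_{1-\pi(A)}^1s\,ds=\pi(A)-\tfrac12\pi(A)^2 .
\]
Thus $(\pi,t)\in\K$, and Lemma~\ref{lem:rank} gives $B\le U$.

For the sorting test, note that the right side of \eqref{eq:K} equals
$\min_{0\le c\le1}\{c\,\pi(A)+\frac12(1-c)^2\}$. Hence some most violated set has the form
$\{i:t_i^2+\frac12\pi_i^2>c\pi_i\}$, and these sets are nested.

\subsection{Step 2: Decomposition into Cascades}

Let $(\pi,t)$ attain $U(\mu,\sigma)$. The set function $f(A)=\pi(A)-\frac12\pi(A)^2$ is
nondecreasing and submodular, with $f(\emptyset)=0$. For such a function, \citet{edmonds1970}
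showed that every $x\ge0$ satisfying $\sum_{i\in A}x_i\le f(A)$ for all $A$ is dominated
coordinatewise by a convex combination of greedy vectors. The greedy vector of an ordering
$(i_1,\dots,i_M)$ has $i_k$-th coordinate $f(\{i_1,\dots,i_k\})-f(\{i_1,\dots,i_{k-1}\})$.

Here the greedy vector is the vector $\omega$ of the cascade that lays intervals of lengths
$\pi_{i_1},\pi_{i_2},\dots$ from $1$ downwards. Apply the theorem to $x_i=t_i^2+\frac12\pi_i^2$. We
obtain finitely many cascades $\nu^{(n)}$, all with winning probabilities $\pi$, and convex weights
$\gamma_n$ such that
\begin{equation}\label{eq:mix}
\bar t_i^{\,2}:=\sum_n\gamma_n\bigl(t_i^{(n)}\bigr)^2
=\sum_n\gamma_n\omega_i^{(n)}-\tfrac12\pi_i^2\ \ge\ t_i^2 .
\end{equation}
In particular $U(\mu,\sigma)\le\mu\cdot\pi+\sigma\cdot\bar t$.

\subsection{Step 3: The Error Bound}

A mixture of independent laws need not be independent, so we average the shares instead. By
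Lemma~\ref{lem:real} there is a ranking with shares $\nu_i=\sum_n\gamma_n\nu_i^{(n)}$. It has
winning probabilities $\pi$ and moments $\omega_i=\bar t_i^{\,2}+\frac12\pi_i^2$. Let $\tilde t_i$
be the standard deviation of its $P_i$. Lemmas~\ref{lem:rank} and~\ref{lem:level} give
\[
U-B\le\sum_i\sigma_i(\bar t_i-\tilde t_i),\qquad
0\le\bar t_i^{\,2}-\tilde t_i^{\,2}\le\tfrac12\pi_i^2 .
\]
So $\bar t_i-\tilde t_i\le\pi_i/\sqrt2$, which is the first bound in (a).

For the second, let $\pi_i>0$. We claim that $\bar t_i-\tilde t_i\le\pi_i^2/\sqrt{2\omega_i}$. If
$\omega_i\le\pi_i^2$, this follows from the previous estimate. Otherwise
$\bar t_i^{\,2}\ge\omega_i/2$, and it follows from $\bar t_i-\tilde t_i\le\pi_i^2/(2\bar t_i)$.
Jensen's inequality for $\nu_i/\pi_i$ gives $\pi_i^{3/2}\omega_i^{-1/2}\le\int s^{-1/2}d\nu_i$.
Therefore
\[
U-B\le\sum_i\sigma_i\sqrt{\frac{\pi_i}2}\int\frac{d\nu_i(s)}{\sqrt s}
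\le\max_i\sigma_i\sqrt{\frac{\pi_i}2}\int_0^1\frac{ds}{\sqrt s}
=\sqrt2\,\max_i\sigma_i\sqrt{\pi_i}.
\]

\subsection{Step 4: Optimality among Concave Bounds}

The constraints \eqref{eq:K} are also convex in the variables $(\pi_i,t_i^2)$, and
$\sigma_it_i=\sqrt{\sigma_i^2t_i^2}$ is jointly concave in $(\sigma_i^2,t_i^2)$. So $U$ is concave in
the variances. With the cascades of \eqref{eq:mix}, put $\sigma_i^{(n)}=\sigma_it_i^{(n)}/\bar t_i$,
or $\sigma_i^{(n)}=\sigma_i$ if $\bar t_i=0$. Then $\sum_n\gamma_n(\sigma_i^{(n)})^2=\sigma_i^2$,
and by Lemma~\ref{lem:rank}
\[
\sum_n\gamma_nB(\mu,\sigma^{(n)})\ge\mu\cdot\pi+\sum_n\gamma_n\,\sigma^{(n)}\cdot t^{(n)}
=\mu\cdot\pi+\sigma\cdot\bar t\ge U(\mu,\sigma).
\]
Thus every concave majorant of $B$ is at least $U$, proving (b).

If $\sum_ic_i\sigma_i^2\le1$, then
$(\sigma\cdot\bar t)^2\le\sum_i\bar t_i^{\,2}/c_i\le\sum_i(t_i^{(n)})^2/c_i$ for some $n$. The last
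sum equals $(\sigma'\cdot t^{(n)})^2$ for some $\sigma'\ge0$ with $\sum_ic_i\sigma_i'^2=1$. Hence
$B(\mu,\sigma')\ge U(\mu,\sigma)$, proving (c). \qed

For the value $U(0,\mathbf 1)$ quoted in Section~\ref{sec:main}, average the vectors $(t_i^2)$ of
the $M!$ cascades with uniform $\pi$. This gives a point of $\K$ with $t_i^2=(M-1)/(2M^2)$, which
is optimal by the constraint for $A=\{1,\dots,M\}$.

\subsection{Corollary~\ref{cor:spread} (Spread Variances)}

\begin{proof}
For $j\ge2$ the recursion gives $\sigma_j^2=4b_j(b_j-b_{j-1})$. Define
\[
R_j=2b_j-b_{j-1},\qquad h_M=1,\qquad h_{j-1}=\frac{h_jb_j}{R_j},\qquad
w_j=\frac{R_j}{h_j}=\frac{b_j}{h_{j-1}}\qquad(2\le j\le M).
\]
The cascade with endpoints $0<h_1<\dots<h_M$ has
$t_j=\sqrt{h_{j-1}(h_j-h_{j-1})}=\sigma_j/(2w_j)$ and $\sigma_jt_j=h_jb_j-h_{j-1}b_{j-1}$ for
$j\ge2$. Hence $B(0,\sigma)\ge\sum_{j\ge2}\sigma_j^2/(2w_j)=b_M$.

Now take any $(\pi,t)\in\K$, and let $s_j=\pi_1+\dots+\pi_j$. For $A=\{k,\dots,M\}$ with $k\ge2$,
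\eqref{eq:K} reads $\sum_{j\ge k}t_j^2\le\sum_{j\ge k}s_{j-1}(s_j-s_{j-1})$. The hypothesis says
$b_{j+1}\ge R_j$, that is, $w_{j+1}\ge w_j$. The AM--GM inequality and summation by parts give
\[
\sigma\cdot t\le\sum_{j\ge2}\Bigl(\frac{\sigma_j^2}{4w_j}+w_jt_j^2\Bigr)
\le\frac{b_M}2+\sum_{j\ge2}w_js_{j-1}(s_j-s_{j-1}).
\]
Put $H_j=b_j/(2h_j)$. Then $w_j-H_{j-1}=R_j/(2h_{j-1})$, so $4H_j(w_j-H_{j-1})=w_j^2$. It follows
that
\[
H_js_j^2-H_{j-1}s_{j-1}^2-w_js_{j-1}(s_j-s_{j-1})
=\Bigl(\sqrt{H_j}\,s_j-\sqrt{w_j-H_{j-1}}\,s_{j-1}\Bigr)^2\ge0 .
\]
Summing over $j$ bounds the last sum by $H_M=b_M/2$. Hence $U(0,\sigma)\le b_M$.

Finally, suppose $\sigma_{j+1}^2\ge2\sigma_j^2$. Then
$4R_j(R_j-b_j)\le8b_j(b_j-b_{j-1})\le4b_{j+1}(b_{j+1}-b_j)$, which implies $R_j\le b_{j+1}$.
\end{proof}

\section{Theorem~\ref{thm:equal} (Equal Variances)}\label{app:equal}

\subsection{Step 1: The Loss of a Ranking}

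Put $\tau=(2M)^{-1/2}$. For a ranking define
\[
\ell_i=\omega_i-t_i^2\in\bigl[\tfrac12\pi_i^2,\pi_i^2\bigr],\qquad
D=M\sum_i\bigl(\ell_i+(t_i-\tau)^2\bigr),
\]
where the range of $\ell_i$ comes from Lemma~\ref{lem:level}. Since $\sum_i\omega_i=M\tau^2=1/2$,
we have $D/M=1-2\tau\sum_it_i$. Let $D_M$ be the infimum of $D$ over rankings.
Lemma~\ref{lem:rank} gives
\[
B_M=\sqrt{M/2}\,\bigl(1-D_M/M\bigr).
\]
It therefore suffices to prove $D_M\to\kappa$ and to bound $\kappa$.

\subsection{Step 2: Comparison with a Quadratic Form}

Let $\rho_i$ be the image of the measure $2s\,d\nu_i(s)$ under $s\mapsto1/s$. Its mass is
$|\rho_i|=2\omega_i$ and its first moment is $2\pi_i$. The sum of the $\rho_i$ is the probability
measure $d\rho_*=2y^{-3}dy$ on $[1,\infty)$. By Lemma~\ref{lem:real}, every splitting of $\rho_*$
into $M$ nonnegative parts arises in this way. Define
\[
C(\rho,\rho')=\iint\bigl(2xy-\min(x,y)^2\bigr)\,d\rho(x)\,d\rho'(y),\qquad C(\rho)=C(\rho,\rho).
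\]
We claim that
\begin{equation}\label{eq:compare}
0\le\tfrac18C(\rho_i)-\ell_i\le\pi_i\int\min(1,\pi_i/s)\,d\nu_i(s).
\end{equation}
Drop the index $i$. Lemma~\ref{lem:level} gives $\ell=\pi^2-\frac12\E(P^-)^2$. This and a change of
variables give
\[
\ell=\iint_{y'<y}\Bigl(2-\frac{p(y')}{p(y)}\Bigr)p(y)p(y')\,dF(y)\,dF(y'),\qquad
\frac{C(\rho)}8=\iint_{s'<s}\Bigl(2-\frac{s'}s\Bigr)d\nu(s)\,d\nu(s').
\]
The nondecreasing map $S=Fp$ carries $p\,dF$ to the atomless measure $\nu$. So we may compare the
integrands at $s=S(y)$ and $s'=S(y')>0$, where
\[
0\le\frac{p(y')}{p(y)}-\frac{s'}s=\frac{p(y')}{p(y)}\Bigl(1-\frac{F(y')}{F(y)}\Bigr)\le1-F(y').
\]
Also $\pi\ge p(y')(1-F(y'))\ge s'(1-F(y'))$, so $1-F(y')\le\min(1,\pi/s')$. Integrating proves
\eqref{eq:compare}.

\subsection{Step 3: The Limit Problem and Its Exact Solution}

The next lemma shows that $8\kappa$ is the least average of $C$ over all representations of
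$\rho_*$ as a mixture of probability measures.

\begin{lemma}\label{lem:transport}
There is a continuous $\phi\ge0$ on $[1,\infty)$ with $\int\phi\,d\rho_*=8\kappa$ such that:
\begin{enumerate}
\item[(i)] $C(\rho)\ge|\rho|\int\phi\,d\rho$ for every nonnegative measure $\rho$ on $[1,\infty)$
with finite first moment;
\item[(ii)] $\rho_*=\int_0^1\rho^\xi\,d\xi$ for probability measures $\rho^\xi$ satisfying
$C(\rho^\xi)=\int\phi\,d\rho^\xi$. They have at most two atoms and uniformly bounded means, and
their atoms and weights are continuous in $\xi$ outside a finite set.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{The pairing.}
Let $u_0=2+\sqrt2$ and $k(u)=\sqrt{(u-1)(u-3)}$. The function $k$ is increasing and concave on
$(3,\infty)$. For $u\ge u_0$ put
\[
z=\sqrt{4u-2},\qquad\alpha=\frac{k+uz}{1+u^2},\qquad\beta=\frac{uk-z}{1+u^2}.
\]
Using $k^2+z^2=1+u^2$, we get
\begin{equation}\label{eq:ab}
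\alpha^2+\beta^2=1,\qquad\alpha+u\beta=k,\qquad u\alpha-\beta=z,\qquad z\beta'=\alpha(k'-\beta).
\end{equation}
The last relation comes from differentiating the first two and eliminating $\alpha'$. At $u_0$ we
have $k=1$ and $z=u_0$, so $\beta=0$. For $u>u_0$ we have $uk>u>z$, so $\beta>0$. Also $\alpha>0$,
and $\alpha\to0$ as $u\to\infty$. Define
\[
x(u)=\exp\int_{u_0}^u\frac{\beta(v)}{v\,z(v)}\,dv,\qquad y(u)=u\,x(u).
\]
Then $x'/x=\beta/(uz)$ and $y'/y=\alpha/z$, so both functions are strictly increasing. Since
$z\ge\sqrt{3u}$, the limit $x_\infty$ of $x$ satisfies $\log x_\infty\le2/\sqrt{3u_0}<\log2$. Thus
$x$ has range $[1,x_\infty)$ and $y$ has range $[u_0,\infty)$, with $x_\infty<2<u_0$.

Define a continuous function $q$ on $[1,\infty)$ by
\[
q(x(u))=x(u)\alpha(u),\qquad q=0\ \text{ on }[x_\infty,u_0],\qquad q(y(u))=y(u)\beta(u).
\]
Let $\phi(y)=y^2-q(y)^2$, which is nonnegative. By \eqref{eq:ab}, $(y\beta)'=y'k'$, so
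$q'(y(u))=k'(u)$ for $u>u_0$.

\textbf{The key inequality.}
For $y>3x$ write $\Gamma(x,y)=\sqrt{(y-x)(y-3x)}=x\,k(y/x)$. We claim that
\begin{equation}\label{eq:key}
q(x)+q(y)\ge\Gamma(x,y)\qquad(x\ge1,\ y>3x),
\end{equation}
with equality at each pair $(x(u),y(u))$. The equality is the relation $\alpha+u\beta=k$.

Fix $x_1=x(u_1)$ and consider $q(y)-\Gamma(x_1,y)$ for $y>3x_1$. Where $y\le u_0$, this function
decreases, because $q(y)=0$ there. At $y=y(u)$ with $u>u_0$, its derivative is
$k'(y/x(u))-k'(y/x_1)$. By concavity of $k$, this is nonpositive for $u<u_1$ and nonnegative for
$u>u_1$. The minimum is therefore at $y(u_1)$, where the value is $-q(x_1)$. This proves
\eqref{eq:key} for $x<x_\infty$.

If $x\ge x_\infty$, then $\Gamma(x,y)\le\Gamma(x_1,y)\le q(x_1)+q(y)$ for every
$x_1\in[1,x_\infty)$. Letting $x_1\uparrow x_\infty$ gives $\Gamma(x,y)\le q(y)$, which completes
the proof of \eqref{eq:key}.

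\textbf{Proof of (i).}
By homogeneity we may assume $|\rho|=1$. If $\rho=(1-p)\delta_x+p\delta_y$ with $x\le y$, direct
expansion gives
\begin{equation}\label{eq:two}
C(\rho)-\int\phi\,d\rho=\bigl((1-p)q(x)-p\,q(y)\bigr)^2
+p(1-p)\bigl[(q(x)+q(y))^2-(y-x)(y-3x)\bigr].
\end{equation}
The bracket is nonnegative, trivially if $y\le3x$ and by \eqref{eq:key} otherwise.

A general $\rho$ with mean $m$ is a mixture of laws on $[1,\infty)$ with mean $m$ and at most two
atoms. (This is the standard decomposition used in the Skorokhod embedding.) On probability laws
of mean $m$,
\[
C(\rho)=2m^2-\int_0^\infty2v\,\rho\bigl((v,\infty)\bigr)^2dv .
\]
By Jensen's inequality for the square, $C(\rho)$ is at least the average of $C$ over the
components. This average is at least $\int\phi\,d\rho$ by the two-point case.

\textbf{Proof of (ii).}
Split the part of $\rho_*$ on $[x_\infty,u_0]$ into point masses, for which
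$C(\delta_y)=y^2=\phi(y)$. The rest of $\rho_*$ equals
\[
\int_{u_0}^\infty\Bigl(\frac{2x'}{x^3}\,\delta_{x(u)}+\frac{2y'}{y^3}\,\delta_{y(u)}\Bigr)du
=\int_{u_0}^\infty\frac2{xy^2z}\bigl(q(y)\,\delta_{x(u)}+q(x)\,\delta_{y(u)}\bigr)\,du .
\]
Normalize each integrand to a probability measure, so that $p=q(x)/(q(x)+q(y))$. Both terms on the
right of \eqref{eq:two} then vanish. The mean of this law is $xu(\alpha+\beta)/k$, which is bounded
because $x<2$ and $u/k\le u_0$. Reparametrizing the two families by their cumulative mixing weight
gives $\xi\in[0,1]$.

\textbf{The value.}
Integrate over the three ranges in the definition of $q$, using $\alpha^2+\beta^2=1$ and
$\int d\log x=\log x_\infty$:
\begin{align*}
\frac12\int\phi\,d\rho_*&=\int_1^\infty\Bigl(1-\frac{q(v)^2}{v^2}\Bigr)\frac{dv}v
=\int\beta^2\,d\log x+\log\frac{u_0}{x_\infty}+\int\alpha^2\,d\log y\\
&=\log u_0+\int\alpha^2\,d\log(y/x)=\log u_0+\int_{u_0}^\infty\alpha^2\,\frac{du}u=4\kappa .
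\qedhere
\end{align*}
\end{proof}

\subsection{Step 4: Bounds on the Constant}

With $v=1/u$ and $v_0=1-1/\sqrt2$,
\[
4\kappa=\log u_0+\int_0^{v_0}\frac{3v^3-4v^2-v+4}{(1+v^2)^2}\,dv
+2\int_0^{v_0}\frac{\sqrt{v(1-3v)}\sqrt{(1-v)(4-2v)}}{(1+v^2)^2}\,dv .
\]
Here $\log u_0=1.227\ldots$. The first integrand has antiderivative
$\frac32\log(1+v^2)+(2+4v)/(1+v^2)$, so its integral is $1.044\ldots$. Since $v(1-3v)\le1/12$, the
last term lies between $0$ and $2v_0/\sqrt3<0.34$. Hence $0.56<\kappa<0.66$.

\subsection{Step 5: Asymptotic Attainment}

Let $J_i=[(i-1)/M,i/M)$, and take the ranking with $\rho_i=\int_{J_i}\rho^\xi d\xi$. Then
$\omega_i=\tau^2$. The means of the $\rho^\xi$ are bounded, so $\pi_i=O(1/M)$ and
$\ell_i=O(1/M^2)$ uniformly in $i$. From $t_i^2=\tau^2-\ell_i$ we get
$0\le\tau-t_i\le\ell_i/\tau$, and so $M\sum_i(t_i-\tau)^2=O(1/M)$. By \eqref{eq:compare},
\[
M\sum_i\ell_i\le\frac18\sum_i\int_{J_i}\Bigl(M\int_{J_i}C(\rho^\xi,\rho^\eta)\,d\eta\Bigr)d\xi .
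\]
The function $C(\rho^\xi,\rho^\eta)$ is bounded, as it lies between zero and twice the product of
the two means. It is continuous at $(\xi,\xi)$ for all but finitely many $\xi$. By bounded
convergence the right side tends to $\frac18\int_0^1C(\rho^\xi)\,d\xi=\kappa$. Hence
$\limsup D_M\le\kappa$.

\subsection{Step 6: The Matching Bound}

Since $\kappa<1$, for large $M$ we can choose a ranking with $D\le\min(1,D_M+1/M)$. Then
\[
\sum_i(t_i-\tau)^2\le\frac1M,\qquad\sum_i\pi_i^2\le2\sum_i\ell_i\le\frac2M .
\]
Call arm $i$ \emph{good} if $t_i\ge(1-M^{-1/4})\tau$ and $\pi_i\le M^{-3/4}$, and \emph{bad}
otherwise. Each condition fails for at most $2\sqrt M$ arms. Because
$|\rho_i|=2t_i^2+2\ell_i\le4\tau^2+4(t_i-\tau)^2+2\ell_i$, the measure $\sum_{\rm bad}\rho_i$ has
mass $O(M^{-1/2})$. It is dominated by $\rho_*$, and $\phi$ is $\rho_*$-integrable. Therefore
\[
\sum_{\rm good}\int\phi\,d\rho_i=8\kappa-o(1).
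\]
A good arm has $|\rho_i|\ge2t_i^2\ge(1-M^{-1/4})^2/M$. So Lemma~\ref{lem:transport}(i) gives
\[
\frac M8\sum_{\rm good}C(\rho_i)\ge\kappa-o(1).
\]
By \eqref{eq:compare},
\[
\sum_{\rm good}\bigl(\tfrac18C(\rho_i)-\ell_i\bigr)
\le M^{-3/4}\int_0^1\min\bigl(1,M^{-3/4}/s\bigr)\,ds\le M^{-3/2}(1+\log M).
\]
Hence $D\ge M\sum_{\rm good}\ell_i\ge\kappa-o(1)$. Together with Step~5 this gives $D_M\to\kappa$,
and Step~1 completes the proof. \qed

\end{document}
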